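\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\setcitestyle{authoryear,open={[},close={]}}
\usepackage{hyperref}

\newcommand{\E}{\mathop{\mathbb{E}}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\ip}[2]{\langle #1, #2\rangle}
\newcommand{\lead}{\mathrm{lead}}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{condition}{Condition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{prop}{Proposition}

\title{Limits of Forecasting Competitions with Sequential Predictions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\citet{frongillo2023} show that a forecasting competition can find a forecaster with $\epsilon$-optimal marginal probabilities when events are block correlated.
They suggest that correlation is less of an obstacle when outcomes are revealed one at a time and forecasters are judged by their conditional probabilities.
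We show that with strategic forecasters, this version of the problem cannot be solved.
Under the quadratic score, no mechanism selects an $\epsilon$-optimal forecaster with probability above $\frac12 + O(\epsilon + 1/m)$, where $m$ is the number of events.
The bound holds with two forecasters and blocks of size two, allows arbitrary messages, and assumes no form of truthfulness.
For two forecasters and large $m$, a lottery that scores a single event matches it.
The obstacle is that the quadratic loss is bounded.
Losses that grow more slowly than the logarithmic loss require a number of events superpolynomial in $1/\epsilon$.
For the logarithmic loss and the same beliefs, $\tilde O(\log(n)/\epsilon^2)$ events suffice for $n$ forecasters.
\end{abstract}

\section{Introduction}
A forecasting competition should award its prize to the contestant with the best beliefs.
Contestants, however, submit whichever reports give them the best chance of winning \citep{lichtendahl2007}.
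When events are independent, these goals can be reconciled.
\citet{witkowski2023} give a truthful mechanism that finds a good forecaster, and \citet{frongillo2021} show that Multiplicative Weights finds an $\epsilon$-optimal one among $n$ using $O(\log(n)/\epsilon^2)$ events, as few as honest forecasters would require.
\citet{frongillo2023} extend this guarantee to block correlation, in which each event may depend strongly on a block of $b$ events.
Their bound is $O(b^2\log(n)/\epsilon^2)$.

That result judges forecasters by their marginal probabilities, so it gives no credit for understanding how events are related.
\citet[\S\S~7.2, 7.4]{frongillo2023} ask for tractable accuracy measures that do.
They also point to a natural candidate: reveal each outcome before the next forecast is made, and judge the conditional probabilities.
They state that the earlier online guarantees carry over to this measure.
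For honest forecasters the proposal works under any correlation, since realized scores differ from conditional accuracies by a martingale (see \citet{choe2024}).

Our main result is that for strategic forecasters, no mechanism can implement it.
We state the result for a general loss $\ell$, where $\ell(u)$ is the penalty for giving probability $u$ to the outcome that occurs.
The quadratic score corresponds to $\ell(u) = (1-u)^2$.
Definitions appear in \S~\ref{sec:model}.

\begin{theorem}\label{thm:main}
For every loss $\ell$ satisfying Condition~\ref{cond:loss}, there is a constant $C$ such that the following holds for all $n,m\geq 2$.
Suppose a mechanism is $(\epsilon,\delta)$-accurate whenever the true distribution and the beliefs have $(2,0)$-block correlation and the beliefs are $m^{-3}$-bounded.
Then
\[ 1-2\delta \;\leq\; 2^{C(1+\ell(m^{-3}))}\left(\epsilon + \frac1m\right) ~.\]
In particular, for the quadratic loss, $1-\delta \leq \frac12 + O(\epsilon + 1/m)$.
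\end{theorem}

For the quadratic score, any $\delta<\frac12$, and small enough $\epsilon$, the event complexity therefore jumps from $O(\log(n/\delta)/\epsilon^2)$ for independent events to infinity at $b=2$ (Corollary~\ref{cor:complexity}).
With two forecasters, the best possible success probability is $\frac12+\Theta(\epsilon)$ for every $m \geq 4/\epsilon^2$ (Proposition~\ref{prop:lottery}).

The proof has three parts.
In \S~\ref{sec:masking}, we hide arbitrary correlation inside blocks of size two and reduce to a single strategic forecaster.
In \S~\ref{sec:potential}, we construct a random sequence of beliefs and a potential that is nearly a supermartingale under every mechanism.
In \S~\ref{sec:lower}, we show that an accurate mechanism would make one term of this potential rise too often.
Then, in \S~\ref{sec:log}, we show that the dependence on $\ell$ is necessary: for the logarithmic loss, a version of Multiplicative Weights is efficient under arbitrary correlation.

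The earlier lower bounds we know of for forecaster selection are either statistical or restricted to truthful mechanisms.
The $\Omega(\log(n)/\epsilon^2)$ bound of \citet{frongillo2021} and the impossibility for perfectly correlated events of \citet[Proposition~3]{witkowski2023} hold even for honest forecasters.
\citet[Theorem~4]{witkowski2023} show that their lottery is optimal for one event and two forecasters, within a class of smooth truthful mechanisms.
In sequential settings, \citet{freeman2020} show that forward-looking experts can manipulate an algorithm that is truthful for myopic ones, and \citet{komiyama2025} obtain truthfulness when beliefs are independent across rounds.
\citet{gokul2026} use unlikely histories, as we do, to rule out exactly truthful calibration measures, though their impossibility disappears under approximate truthfulness.
Finally, work on testing experts compares sequential forecasters under arbitrary correlation, mainly to identify one who knows the true distribution \citep{alnajjar2008,feinberg2008}.
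In that setting, \citet{kavaler2019} single out the likelihood ratio by axioms.
Our results give an incentive-based reason to prefer it.

\subsection{Motivating Examples}
The following examples are informal and are not used in the proofs.

\subsubsection*{A Single Branching Point}
Run Multiplicative Weights with the quadratic score against a rival who always reports $\frac12$.
A forecaster thinks the first event is a fair coin.
If it comes up $1$, she can foresee all later events, and if it comes up $0$, they are fair coins too.
In the first case she almost surely wins whatever she said initially, and in the second the race is close.
She should therefore report nearly $0$ on the first event, where her belief is $\frac12$.

\subsubsection*{Repeated Surprises}
One distorted report is harmless, and she expects to make only one.
Suppose, however, that an outcome she considered nearly impossible occurs, and her updated belief has a new branching point.
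Then she distorts again.
A bounded loss charges only a constant for each surprise, so she can go through $\Omega(m)$ such cycles and still be the most accurate forecaster.

\subsubsection*{Feigned Surprises}
A mechanism might respond by collecting a second forecast and using it only after a surprise.
It seems she would have no reason to distort that forecast.
However, a forecaster who can predict an outcome can also pretend to be surprised by it.
Our proof turns this deviation into an inequality that holds for all mechanisms.

\section{Model}\label{sec:model}
There are $n\geq2$ forecasters and $m\geq2$ binary events $Y=(Y_1,\dots,Y_m)$, drawn from a true distribution $\D$ and revealed in order.

\subsection{Beliefs and Conditional Accuracy}
Forecaster $i$ holds an immutable belief $\D_i$, a distribution on $\{0,1\}^m$ with full support.
We call a belief \emph{$\kappa$-bounded} if $\D_i(y_t\mid y_{<t})\geq\kappa$ for all $y$ and $t$.

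\begin{definition}[\citet{frongillo2023}]
A distribution has \textbf{$(b,c)$-block correlation} if each event $t$ has a set $B_t\subseteq[m]$ of size at most $b$ such that conditioning on all outcomes outside $B_t$ changes $\E[Y_t]$ by at most $c$.
\end{definition}
The original definition uses a strict inequality, which our examples satisfy for every $c>0$.

\begin{condition}\label{cond:loss}
The loss $\ell:(0,1]\to[0,\infty)$ is strictly decreasing, $\ell(1)=0$, and there is a constant $L$ with $|\ell(u)-\ell(u')|\leq L\,|\ln(u/u')|$ for all $u,u'$.
\end{condition}
The quadratic, spherical, and logarithmic losses all satisfy this condition.
The \emph{accuracy} of forecaster $i$ on the realized sequence $y$ is
\[ a_i(y) = -\frac1m\sum_{t=1}^m \E_{\D}\Big[\ell\big(\D_i(Y_t\mid y_{<t})\big) \;\Big|\; Y_{<t}=y_{<t}\Big] ~.\]
For the quadratic loss, up to a term that does not depend on $i$, this is $1-\frac1m\sum_t(p_{it}-\theta_t)^2$, where $p_{it}$ and $\theta_t$ are the conditional probabilities that $Y_t=1$ under $\D_i$ and $\D$.

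\subsection{Mechanisms and Incentives}
\begin{definition}
A \textbf{mechanism} consists of nonempty strategy sets $\Sigma_1,\dots,\Sigma_n$ and a function $M:\prod_i\Sigma_i\times\{0,1\}^m\to\Delta_n$ giving the distribution of the winner.
The utility of forecaster $i$ is $\E_{y\sim\D_i}[M(\sigma,y)_i]$.
We require that a best response exists for every $\D_i$ and $\sigma_{-i}$.
\end{definition}
In a sequential competition, a strategy specifies a report after every history.
The definition also covers mechanisms that ask for joint distributions or for any other messages.
Best responses exist if $M$ takes finitely many values, or is continuous on compact strategy sets.

A strategy is \emph{undominated} if no other strategy has strictly greater utility against every $\sigma_{-i}$.
A best response to any $\sigma_{-i}$ is undominated.

\subsection{Optimality}
\begin{definition}
Forecaster $i$ is \textbf{$\epsilon$-optimal} on $y$ if $a_i(y)\geq\max_j a_j(y)-\epsilon$.
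Given $\D$ and the beliefs, $M$ is \textbf{$(\epsilon,\delta)$-accurate} if under every profile of undominated strategies, the winner is $\epsilon$-optimal on $Y$ with probability at least $1-\delta$.
\end{definition}
Throughout, $\epsilon,\delta\in(0,1)$, and the constants in asymptotic notation depend only on $\ell$.

\section{Correlation in Blocks of Size Two}\label{sec:masking}
Fix $N\leq m/2$.
We will work with measures on $\{0,1\}^N$ that need not be normalized, and write $\|\cdot\|$ for the $\ell_1$ norm.
For a string $h$, let $[h]$ be the set of strings in $\{0,1\}^N$ that begin with $h$, and let $D[h]$ be its mass under $D$.
A measure is \emph{positive} if every string has positive mass.
Its conditional probabilities are $D(x_t\mid x_{<t})=D[x_{\leq t}]/D[x_{<t}]$, and its total loss on a string $h$ is
\[ \Lambda(D,h)=\sum_{t\leq|h|}\ell\big(D(h_t\mid h_{<t})\big) ~.\]

We turn any such measure into a block correlated distribution with a one-time pad.
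Draw $X\sim D/\|D\|$, and set $Y_{2t}=Y_{2t-1}\oplus X_t$ for $t\leq N$.
Let all other events, including the $Y_{2t-1}$, be fair coins independent of each other and of $X$.
Call the resulting distribution $\widehat D$.
When $D$ is a point mass on $x$, we write $\widehat x$.

\begin{lemma}\label{lem:mask}
$\widehat D$ has $(2,0)$-block correlation, and it is $\kappa$-bounded if $D$ is.
If forecasters $1$ and $2$ believe $\widehat D$ and $\widehat Q$ and the true distribution is $\widehat x$, then $m(a_1-a_2)=\Lambda(Q,x)-\Lambda(D,x)$ with probability one.
\end{lemma}
\begin{proof}
Take the pairs $\{2t-1,2t\}$ as blocks, and give each remaining event its own block.
Given $X$ and the events outside its block, each event is a fair coin.
The history $y_{<2t}$ determines $x_{<t}$ and reveals nothing else about $X$.
So $\widehat D$ gives conditional probability $D(x_t\mid x_{<t})$ to the outcome of event $2t$, and $\frac12$ to the outcome of every other event.
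Under $\widehat x$, we always have $X=x$.
\end{proof}

We give forecasters $2,\dots,n$ a common belief $\widehat Q$ and vary only the belief of forecaster $1$.
Define her \emph{lead} on $x$ as $\lead(D,x)=\Lambda(Q,x)-\Lambda(D,x)$.
The next lemma records everything we need about the mechanism.
Part (i) is the standard monotonicity inequality of mechanism design \citep{rochet1987}.

\begin{lemma}\label{lem:response}
Let $M$ satisfy the hypothesis of Theorem~\ref{thm:main}, and let $Q$ be $m^{-3}$-bounded.
There is a map $f$ from positive measures to $[0,1]^{\{0,1\}^N}$, with $f(cD)=f(D)$ for $c>0$, such that:
\begin{itemize}
\item[(i)] If $D-D'=c(\nu+\xi)$ for signed measures $\nu,\xi$ and $c>0$, then $\ip{\nu}{f(D)-f(D')}\geq-\|\xi\|$.
\item[(ii)] If $D$ is $m^{-3}$-bounded, then $f(D)_x\geq1-\delta$ when $\lead(D,x)>\epsilon m$, and $f(D)_x\leq\delta$ when $\lead(D,x)<-\epsilon m$.
\end{itemize}
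\end{lemma}
\begin{proof}
Fix undominated strategies for forecasters $2,\dots,n$.
For each belief $\widehat D$, fix one best response for forecaster $1$, and let $f(D)_x$ be the probability that it wins when $Y\sim\widehat x$.
Her utility is $\ip{D}{f(D)}/\|D\|$, so $\ip{D}{f(D)-f(D')}\geq0$ for all $D'$.
Adding the same inequality with the roles reversed gives $\ip{D-D'}{f(D)-f(D')}\geq0$.
The entries of $f(D)-f(D')$ lie in $[-1,1]$, so (i) follows.
For (ii), Lemma~\ref{lem:mask} shows that she is the only $\epsilon$-optimal forecaster in the first case, and is not $\epsilon$-optimal in the second.
\end{proof}

\section{A Potential Inequality for All Mechanisms}\label{sec:potential}
Divide the $N$ bits into a \emph{head} of length $H$, then $J$ \emph{stages} of length $k+1$, then a \emph{tail} of length $T$.
Each stage has $k\geq1$ \emph{test bits} followed by one \emph{check bit}.
We choose these parameters in \S~\ref{sec:lower}.
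For now, we assume only that $m\geq12\cdot2^k$, and write $\lambda=2^{-k}$.

\subsection{Hints and audits}
Let $h$ be a string of length $H+(k+1)j$, where $0\leq j\leq J$.
We use two random probability measures on $[h]$ to describe what forecaster $1$ may believe after seeing $h$.
\begin{itemize}
\item The \emph{informed} measure $P_h$ is the point mass on a uniformly random element of $[h]$.
\item The \emph{baseline} measure $U^s_h$ depends on a \emph{level} $s\in\{0,\dots,T\}$.
If $j=J$, it is the point mass on $h1^s0^{T-s}$.
Otherwise, draw a uniformly random function $e:\{0,1\}^k\to\{0,1\}$ and independent baseline measures for the one-stage extensions of $h$, and set
\[ U^s_h=\lambda\sum_{z\in\{0,1\}^k}U^s_{h\,z\,e(z)} ~.\]
\end{itemize}
Thus a baseline forecaster regards the test bits as fair coins, and is certain about the check bits and the tail.

To obtain full support, let $S_h$ be the operator that flips each bit after $h$ independently with probability $m^{-2}$.
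For a nonzero measure $\nu$ on $[h]$, all conditional probabilities of $S_h\nu$ after $h$ are at least $m^{-2}$, and $\|S_h\nu-\nu\|\leq2Nm^{-2}\|\nu\|\leq\|\nu\|/m$.

We build the true string and her belief together, one stage at a time.
A \emph{state} is a pair $(h,D)$, where $h$ is the true string so far, and $D$ is a measure that is positive outside $[h]$ and zero on $[h]$.
Adding a measure that is positive on $[h]$ completes $D$ to a belief.

A \emph{move at level $s$}, from a state with $j<J$, works as follows.
Independently draw $e$, a uniform $z\in\{0,1\}^k$, and measures $U_w=U^s_w$ and $P_w$ for each one-stage extension $w$ of $h$.
Let
\[ v=h\,z\,e(z) ~,\qquad \bar v=h\,z\,(1-e(z)) ~,\qquad V=\lambda\sum_{z'\neq z}U_{h\,z'\,e(z')} ~,\]
so that $V+\lambda U_v$ is a baseline measure at $h$.
With probability $\frac12$ each, choose
\[ \text{a \emph{hint}:}\quad (h',d)=(v,\;V+P_{\bar v}) ~,\qquad\text{or an \emph{audit}:}\quad (h',d)=\big(\bar v,\;V+\tfrac\lambda2U_v\big) ~.\]
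The new state is $(h',D')$, where $D'$ equals $m^2(D+S_hd)$ outside $[h']$ and is zero on $[h']$.

In both cases $d[h']=0$, so the check bit surprises her.
After a hint, however, she has predicted the test bits well, because $P_{\bar v}$ puts a large mass on $z$.
The factor $m^2$ makes each stage far more important to her than the next, as in the lexicographic beliefs of \citet{blume1991}.
Since $\frac34\leq\|d\|\leq2$ and $d[h']=0$, every measure $\nu$ on $[h']$ with $\|\nu\|\leq m$ satisfies
\begin{equation}\label{eq:close}
\big\|m^{-2}(D'+\nu)-(D+d)\big\|\leq 3/m ~.
\end{equation}

\subsection{The inequality}
For a state $(h,D)$, define
\[ \Psi^s(h,D)=\E\ip{U^s_h}{f(D+S_hU^s_h)} ~,\qquad \Phi(h,D)=\E\ip{P_h}{f(D+mS_hP_h)} ~.\]
Both lie in $[0,1]$.
They measure her chance of winning from $h$ if she continues as a baseline forecaster and as an informed forecaster, respectively.
An informed forecaster can imitate any move, so $\Phi$ can hardly increase on average.
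We show that a hint can raise $\Psi^s$ only to the extent that an audit lowers $\Phi$.

\begin{lemma}\label{lem:potential}
If $(h',D')$ is obtained from $(h,D)$ by a move at level $s$, then
\[ \E\big[\Psi^s(h',D')+2^{k+1}\Phi(h',D')\big]\;\leq\;\Psi^s(h,D)+2^{k+1}\Phi(h,D)+O(2^k/m) ~.\]
\end{lemma}
\begin{proof}
Let $(v,D_+)$ and $(\bar v,D_-)$ be the states that a hint and an audit produce from the same random draws.
Write $\Psi,\Phi$ for the current potentials, and $\Psi_\pm,\Phi_\pm$ for their expected values at these two states.
Define $f_0=f(D+S_h(V+\lambda U_v))$ and
\begin{align*}
f_+&=f(D_++S_vU_v) ~, & g_+&=f(D_++mS_vP_v) ~,\\
f_-&=f(D_-+S_{\bar v}U_{\bar v}) ~, & g_-&=f(D_-+mS_{\bar v}P_{\bar v}) ~.
\end{align*}
By eq.~\eqref{eq:close}, after rescaling and up to an error of norm $3/m$, the arguments of $f$ are
\begin{equation}\label{eq:arguments}
D+V+\lambda U_v \text{ for } f_0 ~,\qquad
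D+V+P_{\bar v} \text{ for } f_+,g_+ ~,\qquad
D+V+\tfrac\lambda2U_v \text{ for } f_-,g_- ~.
\end{equation}
The measure $V+\lambda U_v$ does not depend on $z$, so averaging over $z$ gives $\Psi=\E\ip{U_v}{f_0}$.
Given $e$ and $z$, the measures $U_v,P_v$ are independent of $D_+$, and $U_{\bar v},P_{\bar v}$ are independent of $D_-$.
Therefore
\[ \Psi_+=\E\ip{U_v}{f_+} ~,\quad \Phi_+=\E\ip{P_v}{g_+} ~,\quad \Psi_-=\E\ip{U_{\bar v}}{f_-} ~,\quad \Phi_-=\E\ip{P_{\bar v}}{g_-} ~.\]
We now make four comparisons, each using Lemma~\ref{lem:response}(i) and eq.~\eqref{eq:arguments}.

\emph{Imitation.}
Let $P\in\{P_v,P_{\bar v}\}$ and $g\in\{f_+,g_+\}$.
Subtracting the rescaled argument of $g$ from $D+mS_hP$ leaves $m(P+\xi)$ with $\|\xi\|\leq4/m$.
So $\ip{P}{g}\leq\ip{P}{f(D+mS_hP)}+4/m$.
Both $v$ and $\bar v$ are uniform one-stage extensions of $h$, so $P$ is distributed as $P_h$.
Taking expectations,
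\begin{equation}\label{eq:imitate}
\Phi_+\leq\Phi+4/m ~,\qquad \E\ip{P_{\bar v}}{f_+}\leq\Phi+4/m ~.
\end{equation}

\emph{Lowering a weight.}
Let $g\in\{f_-,g_-\}$.
Comparing $f_0$ with $g$ gives $\frac\lambda2\ip{U_v}{f_0-g}\geq-6/m$, so
\begin{equation}\label{eq:lower-weight}
\E\ip{U_v}{g}\leq\Psi+O(2^k/m) ~.
\end{equation}

\emph{The hint.}
Comparing $f_+$ with $g_-$ gives $\ip{P_{\bar v}-\frac\lambda2U_v}{f_+-g_-}\geq-6/m$.
Rearranging,
\[ \ip{U_v}{f_+}\leq\ip{U_v}{g_-}+2^{k+1}\big(\ip{P_{\bar v}}{f_+}-\ip{P_{\bar v}}{g_-}\big)+O(2^k/m) ~.\]
Taking expectations and applying eqs.~\eqref{eq:imitate} and~\eqref{eq:lower-weight},
\begin{equation}\label{eq:hint}
\Psi_+\leq\Psi+2^{k+1}(\Phi-\Phi_-)+O(2^k/m) ~.
\end{equation}

\emph{The audit.}
Flipping the value $e(z)$ preserves the distribution of the random draws, fixes $V$, and exchanges $v$ with $\bar v$.
Let $f'_-$ be the value of $f_-$ after this flip.
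Comparing $f_-$ with $f'_-$ gives
\[ \ip{U_v-U_{\bar v}}{f_-}+\ip{U_{\bar v}-U_v}{f'_-}\geq-O(2^k/m) ~.\]
The flip exchanges the two terms on the left, so they have the same expectation.
With eq.~\eqref{eq:lower-weight}, this yields
\begin{equation}\label{eq:audit}
\Psi_-\leq\E\ip{U_v}{f_-}+O(2^k/m)\leq\Psi+O(2^k/m) ~.
\end{equation}

By eqs.~\eqref{eq:imitate}, \eqref{eq:hint}, and~\eqref{eq:audit},
\[ \tfrac12(\Psi_++\Psi_-)+2^k(\Phi_++\Phi_-)\leq\Psi+2^k(\Phi-\Phi_-)+2^k(\Phi+\Phi_-)+O(2^k/m) ~,\]
which is the claim.
\end{proof}

\section{The Lower Bound}\label{sec:lower}
Lemma~\ref{lem:potential} does not mention the loss.
We now show that, for large enough $k$, the same moves steadily improve her accuracy.
Let $\alpha=\ell(\frac12)$, $\beta=\ell(\frac14)-\ell(\frac34)$, and $\bar\ell=\ell(m^{-3})$.
Set
\begin{equation}\label{eq:lengths}
T=\left\lceil\frac{kJ\alpha}{\beta}\right\rceil ~,\qquad H=\left\lceil\frac{J\alpha+T\ell(1/4)}{\beta}\right\rceil ~,\qquad N=H+(k+1)J+T ~.
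\end{equation}
The rivals' measure $Q$ has independent bits, with mean $\frac12$ in the stages and mean $\frac34$ in the head and tail.

The initial state gives forecaster $1$ a handicap.
Let $h_0=1^H$, and outside $[h_0]$, let $D_0$ be $4^H$ times the law of independent bits with mean $\frac14$.
Let $(h_j,D_j)$ be the state after $j$ moves.
Define her \emph{advantage} by
\[ A_j=H\ell(\tfrac14)+kj\alpha-\Lambda(D_j+\nu,h_j) ~,\]
where $\nu$ is any probability measure on $[h_j]$.
The choice of $\nu$ does not matter, and $A_0=0$.
The next lemma is a direct calculation, which we give in Appendix~\ref{app:accounting}.

\begin{lemma}\label{lem:accounting}
There is a constant $c_1>0$, depending only on $\ell$, such that the following hold whenever $m\geq\max(12\cdot2^k,2N)$, for any sequence of moves at any levels.
\begin{itemize}
\item[(i)] $A_{j+1}-A_j$ lies in $[k\alpha-\bar\ell-c_1,\;k\alpha+c_1]$ after a hint, and in $[-\bar\ell-c_1,\;c_1]$ after an audit.
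\item[(ii)] For every level $s$ and every realization $U$ of $U^s_{h_j}$, the measure $D_j+S_{h_j}U$ is $m^{-3}$-bounded.
Its lead on every string in the support of $U$ is within $c_1$ of $A_j-s\beta$.
\end{itemize}
\end{lemma}

By part (ii), an accurate mechanism must raise $\Psi^s$ from $\delta$ to $1-\delta$ as the advantage passes $s\beta$.
We can then switch to a higher level and repeat.
Because $\Phi$ does not depend on the level, its total decrease, which is at most $1$, must pay for all of these rises.
We count them as in Doob's upcrossing inequality.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Assume $\delta<\frac12$, and set $k=\lceil4(\bar\ell+c_1)/\alpha\rceil=O(1+\bar\ell)$.
We may also assume that $m$ is at least a large constant times $2^k$, since otherwise the claimed bound exceeds $1$ for large $C$.
Let $J$ be the largest integer for which eq.~\eqref{eq:lengths} gives $2N\leq m$.
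Then $kJ=\Theta(m)$.

Let $\Delta$ be the least multiple of $\beta$ that exceeds $\epsilon m+k\alpha+2c_1$, and let $K=\lfloor kJ\alpha/(2\Delta)\rfloor$.
We make $J$ moves, grouped into \emph{phases}.
For $0\leq r\leq K$, let $\tau_r$ be the first $j$ with $A_j\geq2r\Delta$, if there is one, so $\tau_0=0$.
For $r<K$, phase $r$ runs from $\tau_r$ to $\tau_{r+1}$ and uses level $s_r=(2r+1)\Delta/\beta\leq T$.
Any moves after $\tau_K$ use level $0$.
Let $Z$ be the number of phases completed by time $J$.

We first show that many phases are completed.
If $F$ of the moves are hints, Lemma~\ref{lem:accounting}(i) gives $\min(A_J,kJ\alpha)\geq k\alpha F-J(\bar\ell+c_1)$.
Since $\E[F]=J/2$, the right side has mean at least $kJ\alpha/4$.
Also, $Z\geq\min(A_J,kJ\alpha)/(2\Delta)-1$.
Hence
\begin{equation}\label{eq:many}
\E[Z]\geq\frac{kJ\alpha}{8\Delta}-1 ~.
\end{equation}

Next, consider a completed phase $r$.
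One move raises the advantage by at most $k\alpha+c_1$, so
\[ A_{\tau_r}-s_r\beta\leq k\alpha+c_1-\Delta<-\epsilon m-c_1 ~,\qquad A_{\tau_{r+1}}-s_r\beta\geq\Delta>\epsilon m+c_1 ~.\]
By Lemmas~\ref{lem:accounting}(ii) and~\ref{lem:response}(ii), $\Psi^{s_r}$ is at most $\delta$ at time $\tau_r$, and at least $1-\delta$ at time $\tau_{r+1}$.
Let $s(j)$ be the level of the move made at time $j$, and define
\[ G=\sum_{j=0}^{J-1}\Big(\Psi^{s(j)}(h_{j+1},D_{j+1})-\Psi^{s(j)}(h_j,D_j)\Big) ~.\]
The sum telescopes within each phase, so each completed phase contributes at least $1-2\delta$.
The remaining moves share one level and contribute at least $-1$.
Thus $G\geq(1-2\delta)Z-1$.

On the other hand, $s(j)$ is determined by the first $j$ moves, so we may apply Lemma~\ref{lem:potential} conditionally at each time.
Summing,
\[ \E[G]\leq2^{k+1}\E\big[\Phi(h_0,D_0)-\Phi(h_J,D_J)\big]+O(J2^k/m)=O(2^k) ~.\]
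Combining the two bounds on $G$ with eq.~\eqref{eq:many} gives
\[ 1-2\delta=O\left(\frac{2^k\Delta}{kJ}\right)=O\left(2^k\Big(\epsilon+\frac km\Big)\right) ~,\]
and the theorem follows because $k=O(1+\bar\ell)$.
\end{proof}

Small values of $m$ are ruled out for statistical reasons, so we obtain bounds on event complexity.

\begin{corollary}\label{cor:complexity}
Fix $\delta<\frac12$, and consider mechanisms that are $(\epsilon,\delta)$-accurate as in Theorem~\ref{thm:main}.
If $\ell$ is bounded and $\epsilon$ is small enough, no such mechanism exists for any $m$.
If $\ell(u)=o(\ln(1/u))$ as $u\to0$, such a mechanism requires $m\geq(1/\epsilon)^{\omega(1)}$ as $\epsilon\to0$.
\end{corollary}
\begin{proof}
Take $\epsilon<\beta/2$.
Let forecaster $1$ believe the events are independent with mean $\frac34$, and let the others believe they are independent with mean $\frac14$.
If they are in fact independent with mean $\frac12\pm\epsilon/\beta$, then $a_1-a_2=\pm2\epsilon$.
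These two true distributions have total variation distance at most $2m\epsilon/\beta$, so $1-2\delta\leq2m\epsilon/\beta$.
Thus $m=\Omega((1-2\delta)/\epsilon)$, and Theorem~\ref{thm:main} gives $(1-2\delta)^2=O(2^{C\bar\ell}\epsilon)$.
The factor $2^{C\bar\ell}$ is bounded in the first case, and is $m^{o(1)}$ in the second.
\end{proof}

\paragraph{Tightness.}
For two forecasters, the lottery of \citet[\S~4.2]{witkowski2023} has the following sequential form.
Each forecaster privately reports a probability for each event after seeing the earlier outcomes.
The mechanism draws one event $t$ uniformly at the end, and selects forecaster $1$ with probability $\frac12+\frac12(\ell_{2t}-\ell_{1t})$, where $\ell_{it}$ is the quadratic loss of report $t$ of forecaster $i$.

\begin{prop}\label{prop:lottery}
For the quadratic loss and $m\geq4/\epsilon^2$, this lottery is $(\epsilon,\frac12-\frac\epsilon4)$-accurate for all beliefs and true distributions.
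\end{prop}
\begin{proof}
Utility is additive over events and the loss is strictly proper, so reporting conditional beliefs is strictly dominant.
Let $\xi=\frac1m\sum_t(\ell_{2t}-\ell_{1t})-(a_1-a_2)$.
This is an average of $m$ martingale differences with variance at most $1$, so $\E|\xi|\leq m^{-1/2}\leq\epsilon/2$.
Given $Y$, either both forecasters are $\epsilon$-optimal, or the better one wins with probability at least $\frac12(1+\epsilon-|\xi|)$.
Taking expectations completes the proof.
\end{proof}

\section{Efficiency of the Logarithmic Score}\label{sec:log}
Corollary~\ref{cor:complexity} does not apply to the logarithmic loss $\ell(u)=\ln(1/u)$, for which accuracy is measured by conditional KL-divergence.
This loss has a well-known special property: the total loss depends only on the probability given to the whole sequence \citep{dawid1984}.
We use this to show that, even when individual reports are far from truthful, their distortions nearly cancel.

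Suppose beliefs are $\kappa$-bounded.
Let $\Gamma=\ln(1/\kappa)\geq\ln2$ and $\omega=\kappa^m$.
Each forecaster privately reports a probability for each event after seeing the earlier outcomes.
Multiplying these reports turns a strategy into a distribution $R_i$ on $\{0,1\}^m$, and every distribution arises in this way.
We use Multiplicative Weights with a floor on the total score:
\[ M^{\log}_\eta(R,y)_i=\frac{(R_i(y)+\omega)^\eta}{\sum_{j=1}^n(R_j(y)+\omega)^\eta} ~.\]

\begin{lemma}\label{lem:log}
If $R_i$ is undominated, then $\big|\ln(R_i(y)+\omega)-\ln\D_i(y)\big|\leq\ln2+4\eta m\Gamma$ for every $y$.
\end{lemma}
\begin{proof}
Write $\pi(y)=M^{\log}_\eta(R,y)_i$, $W(y)=\pi(y)(1-\pi(y))$, and $g(y)=\D_i(y)/(R_i(y)+\omega)$.
The derivative of her utility with respect to $R_i(y)$ is $\eta\,g(y)W(y)$.

Let $\rho=(2/\omega)^{2\eta}$.
All weights lie in $[\omega^\eta,2^\eta]$, so over all $R$ and $y$, the log odds $\ln\frac{\pi}{1-\pi}$ stay in an interval of length $\ln\rho$.
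As a function of the log odds, $\ln W$ has derivative $1-2\pi\in[-1,1]$.
So any two values of $W$ are within a factor $\rho$.

If $R_i(y')>0$ and $g(y)>\rho\,g(y')$, we can move a little mass from $y'$ to $y$ while preserving this inequality.
Doing so strictly increases her utility against every $R_{-i}$.
Therefore $g(y)\leq\rho\,g(y')$ for all $y$ and all $y'$ in the support of $R_i$.

Choosing $y'$ with $R_i(y')\geq\D_i(y')$ shows that $g\leq\rho$ everywhere.
Choosing $y$ with $R_i(y)\leq\D_i(y)$, and using $\omega\leq\D_i(y)$, shows that $g\geq1/(2\rho)$ on the support of $R_i$.
Off the support, $g\geq1$.
Finally, $\ln\rho\leq4\eta m\Gamma$.
\end{proof}

The rest of the argument follows the accuracy proof of \citet{frongillo2021}.

\begin{theorem}\label{thm:log}
Let $\eta=\epsilon/(32\Gamma)$ and $m\geq200\,\Gamma^2\ln(4n/\delta)/\epsilon^2$.
Then $M^{\log}_\eta$ is $(\epsilon,\delta)$-accurate for the logarithmic loss, for all $\kappa$-bounded beliefs and every true distribution.
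\end{theorem}
\begin{proof}
Given $Y$, with probability at least $1-\delta/2$ the winner $w$ has weight at least $\delta/(2n)$ times the largest weight.
In that case,
\[ \ln(R_w(Y)+\omega)\geq\max_i\ln(R_i(Y)+\omega)-\frac{\ln(2n/\delta)}{\eta} ~.\]
Next, $\ln\D_i(Y)-m\,a_i(Y)$ is a sum of $m$ martingale differences, each conditionally confined to an interval of length $\Gamma$.
By the Azuma--Hoeffding inequality, with probability at least $1-\delta/2$, its absolute value is at most $\Gamma\sqrt{m\ln(4n/\delta)/2}$ for every $i$.
When both events occur, Lemma~\ref{lem:log} gives
\[ m\big(\max_ia_i-a_w\big)\leq\frac{\ln(2n/\delta)}{\eta}+2\ln2+8\eta m\Gamma+\Gamma\sqrt{2m\ln(4n/\delta)} ~.\]
Each of the four terms is at most $\epsilon m/4$.
\end{proof}

For the beliefs in Theorem~\ref{thm:main}, we have $\Gamma=3\ln m$, so $\tilde O(\log(n/\delta)/\epsilon^2)$ events suffice.

\section{Discussion}
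We close with the scope of the lower bound and the questions it leaves open.

\subsection{Marginal and conditional accuracy}
Theorem~\ref{thm:main} is consistent with the main theorem of \citet{frongillo2023}.
Every belief $\widehat D$ has all marginals equal to $\frac12$, so their accuracy measure regards our forecasters as tied.

It does show that approximate truthfulness fails in the sequential setting.
Suppose all undominated reports to Multiplicative Weights, with the quadratic score and $\eta m\to\infty$, were within $\gamma$ of the conditional beliefs.
For fixed $n$, the proof of Theorem~\ref{thm:log} would then show that it is $(4\gamma+o(1),\frac14)$-accurate.
So $\gamma$ is bounded below by a constant, however small $\eta$ is.

\subsection{Other solution concepts}
The proof of Theorem~\ref{thm:main} uses one fixed profile for the rivals, which could be mixed.
It also uses one best response for each belief in a finite family that does not depend on the mechanism.
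It therefore applies to dominant-strategy mechanisms with favorable tie-breaking.
It also applies to Bayes--Nash equilibria chosen by the designer, when forecaster $1$ privately draws her belief from this family and accuracy is required on each instance.

\subsection{Future work}
Our beliefs use conditional probabilities that are polynomially small in $m$.
We do not know whether the quadratic score remains infeasible when they are bounded below by a constant.
The constant in Theorem~\ref{thm:main} is large, and we have not tried to optimize it.
For $n>2$, our bound is still about $\frac12$, while a uniformly random winner guarantees only $\frac1n$.
Finally, our results concern the selection of one winner.
They do not settle what regret an online learner can achieve against experts with correlated beliefs.

\appendix

\section{Proof of Lemma~\ref{lem:accounting}}\label{app:accounting}
Consider the move from $(h_j,D_j)$ to $(h_{j+1},D_{j+1})$, with its string $z$ and measure $d$.
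Let $\nu$ be any measure on $[h_{j+1}]$ with mass in $[\frac12,3]$.
By eq.~\eqref{eq:close} and $m\geq12\cdot2^k$, there is a measure $\mu$ on $[h_j]$ with
\begin{equation}\label{eq:mu}
m^{-2}(D_{j+1}+\nu)=D_j+\mu ~,\qquad \|\mu-d\|\leq\frac3m\leq\frac\lambda4 ~,\qquad \frac12\leq\|\mu\|\leq3 ~.
\end{equation}
None of the constants below depend on $k$.

\paragraph{Increments.}
Take $\|\nu\|=1$.
The loss of $D_j+\mu$ on $h_{j+1}$ has three parts.

The first is the loss on $h_j$.
If $[h_j]$ has mass $c$, each conditional probability along $h_j$ has the form $(p+c)/(q+c)$ with $0\leq p\leq q$, which is nondecreasing in $c$.
Their product is $c/(\|D_j\|+c)$.
So when $c$ changes from $1$ to $\|\mu\|$, they all move in the same direction, and their product changes by a factor of at most $3$.
By Condition~\ref{cond:loss}, the loss on $h_j$ changes by at most $L\ln3$.

The second is the loss on the test bits $z$.
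After a hint, their conditional probabilities have product $\mu[h_jz]/\|\mu\|\geq\frac16$.
Since $\ell(u)\leq L\ln(1/u)$, their loss is between $0$ and $L\ln6$.
After an audit, $d[h_jz_{\leq i}]=2^{-i}-\lambda/2$ for $0\leq i\leq k$.
Hence $\mu[h_jz_{\leq i}]=2^{-i}(1-\xi_i)$ with $|\xi_i|\leq\frac34\,2^{i-k}$.
The $i$th conditional probability is $\frac12(1-\xi_i)/(1-\xi_{i-1})$, and $\sum_i|\ln(1-\xi_i)|=O(1)$.
So their loss is $k\alpha\pm O(1)$.

The third is the loss on the check bit.
Its conditional probability is at least $m^{-2}/3\geq m^{-3}$, so this loss lies in $[0,\bar\ell]$.
Adding the three parts proves (i).

\paragraph{Boundedness.}
We show by induction on $j$ that, whenever $\nu$ is a measure on $[h_j]$ with mass in $[\frac12,3]$, both conditional probabilities of $D_j+\nu$ are at least $m^{-3}$ at every history that does not begin with $h_j$.

For $j=0$, a prefix of the head with $i\geq1$ bits remaining has two children, with masses $3\cdot4^{i-1}$ and $4^{i-1}-1+\|\nu\|$.
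Both conditional probabilities are at least $\frac17$.
At the other histories in question, they are $\frac14$ and $\frac34$.

For the inductive step, use eq.~\eqref{eq:mu}.
Histories that do not begin with $h_j$ are covered by the induction hypothesis, applied to $\mu$.
At histories that begin with $h_j$ and have departed from $h_{j+1}$, the conditional probabilities are those of $S_{h_j}d$, which are at least $m^{-2}$.
The remaining histories are proper prefixes of $h_{j+1}$, and have $\mu$-mass at most $3$.
The child toward $h_{j+1}$ has $\mu$-mass at least $m^{-2}/2$.
The other child has $d$-mass at least $\lambda/2$, and hence $\mu$-mass at least $\lambda/4\geq3/m$.
So both conditional probabilities are at least $m^{-2}/6\geq m^{-3}$.

Now take $\nu=S_{h_j}U$.
Its conditional probabilities after $h_j$ are at least $m^{-2}$, so $D_j+S_{h_j}U$ is $m^{-3}$-bounded.

\paragraph{The lead.}
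Let $x$ be in the support of $U$, and let $t\geq|h_j|$.
The marginal of $U$ on the first $t$ bits is uniform on its support, so $U[x_{\leq t}]$ is its largest value.
The noise is symmetric, so $(S_{h_j}U)[x_{\leq t}]$ is an average of the values of this marginal.
With probability at least $1-1/m$, no bit is flipped.
Therefore
\[ (1-1/m)\,U[x_{\leq t}]\leq(S_{h_j}U)[x_{\leq t}]\leq U[x_{\leq t}] ~.\]
By Condition~\ref{cond:loss}, the loss of $S_{h_j}U$ on each bit of $x$ after $h_j$ is within $O(1/m)$ of the loss of $U$.
The latter is $\alpha$ on test bits and $0$ elsewhere.
Using the definition of $A_j$,
\[ \Lambda(D_j+S_{h_j}U,\,x)=H\ell(\tfrac14)+kJ\alpha-A_j\pm O(1) ~.\]
Since $x$ has head $1^H$ and tail $1^s0^{T-s}$,
\[ \Lambda(Q,x)=H\ell(\tfrac34)+(k+1)J\alpha+T\ell(\tfrac14)-s\beta ~.\]
The lead is therefore $A_j-s\beta+\big(J\alpha+T\ell(\frac14)-H\beta\big)\pm O(1)$.
By eq.~\eqref{eq:lengths}, the term in parentheses lies in $[-\beta,0]$.
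This proves (ii). \qed

\end{document}
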